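# A sampling theorem for local Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a time step $t$ can be if the single unitary $e^{-iHt}$ is to determine a $k$-local Hamiltonian $H=\sum_a\lambda_aE_a$ on $n$ qubits. Existing worst-case algorithms need $1/t$ to exceed the operator norm of $H$, or the sum of the interaction strengths on a qubit, or else to grow polynomially with the target precision. We show that the correct scale is the *local 2-norm* $g$, the largest root sum of squares of the interaction strengths on a qubit. For constant $k$:

1. For $t\le c_k/g$, the map $H\mapsto e^{-iHt}$ is injective and stable, with constants independent of $n$. For every Hamiltonian, this stability fails once $t\ge 2/g$.
2. At any such step, $H$ can be learned in polynomial time with Heisenberg-limited scaling, without knowing its terms.
3. At a step shorter by $\mathrm{polylog}(g/\varepsilon)$, the total evolution time can be made logarithmic in $n$.

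For mean-field spin glasses, this lengthens the step from $n^{-1/2}$ to a constant. For power-law interactions in $d$ dimensions, we beat the standard limit $1/\varepsilon^2$ at a size-independent step for exponents $\alpha>d/2$, where earlier work required $\alpha>d$.

## 1 Introduction

In this work, we study how often one must look at a quantum system in order to learn its Hamiltonian. For a classical signal, the sampling theorem answers the analogous question: the rate is set by the bandwidth, and slower sampling causes aliasing. The spectrum of a many-body Hamiltonian typically has width proportional to the system size, yet lattice Hamiltonians can be learned at a rate independent of that size. So some other quantity plays the role of the bandwidth.

Here is the problem. An unknown Hamiltonian $H=\sum_{a=1}^m\lambda_aE_a$ acts on $n$ qubits, and each $E_a$ is a Pauli string on at most $k=O(1)$ qubits. We may apply the unitary $U=e^{-iHt}$ for one fixed *step size* $t$, interleaved with gates of our choice. Neither $U^\dagger$ nor controlled-$U$ is available. The *total evolution time* is $t$ times the number of applications. A long step is desirable because fast control is hard to implement.

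Bakshi, Liu, Moitra, and Tang [BLMT24] gave a structure learning algorithm with Heisenberg scaling and, for bounded-degree Hamiltonians, a constant step size. Their analysis uses two local norms:
$$
\|H\|_{\mathrm{loc},1}=\max_i\sum_{a:\,i\in\mathrm{supp}(E_a)}|\lambda_a|,\qquad
\|H\|_{\mathrm{loc}}=\max_i\Big(\sum_{a:\,i\in\mathrm{supp}(E_a)}\lambda_a^2\Big)^{1/2}.
$$
The local 1-norm limits the step size, because it makes the relevant commutator series converge. The local 2-norm is used to measure errors.

These norms can be far apart. A quantum spin glass with couplings $\pm n^{-1/2}$ between all pairs has local 1-norm $\Theta(\sqrt n)$ and local 2-norm $\Theta(1)$. For couplings decaying as $r^{-\alpha}$ in $d$ dimensions, the first norm diverges for $\alpha\le d$, but the second only for $\alpha\le d/2$. This leads to two questions.

**Question 1.** *Which norm of a local Hamiltonian sets the rate at which it must be sampled?*

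**Question 2.** *Can a local Hamiltonian be learned efficiently at that rate?*

A bounded local 2-norm does not make the commutator series converge uniformly in $n$ at any positive time (Remark 3.2). Answering these questions therefore takes a different kind of argument.

### 1.1 Results

Hamiltonians are traceless throughout. Let $\|X\|_2=(2^{-n}\operatorname{tr}X^\dagger X)^{1/2}$, which is the $\ell_2$ norm of the Pauli coefficients of $X$. For unitaries, let $\mathrm{dist}(U,V)=\min_\theta\|U-e^{i\theta}V\|_2$. Implicit constants depend on $k$.

**Theorem 1.1 (Sampling theorem).** *There is a constant $c_k=k^{-O(k)}$ with the following properties.*

*(a) If $H,H'$ are $k$-local with $\|H\|_{\mathrm{loc}},\|H'\|_{\mathrm{loc}}\le g$, and $0<t\le c_k/g$, then*
$$
\min\big(c_k,\ 0.99\,t\|H-H'\|_2\big)\ \le\ \mathrm{dist}(e^{-iHt},e^{-iH't})\ \le\ t\|H-H'\|_2 .
$$

*(b) Let $H$ be any $k$-local Hamiltonian, let $g=\|H\|_{\mathrm{loc}}$, and let $0<\varepsilon\le g$. There is a $k$-local $H'$ with $\|H'\|_{\mathrm{loc}}=g$ and $\|H-H'\|_2=\varepsilon$ such that $\|e^{-iHt}-e^{-iH't}\|\le1.25\,\varepsilon/g$ in operator norm for all $t$.*

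By (b), the lower bound in (a) fails at every nonzero $H$ once $t\ge2/\|H\|_{\mathrm{loc}}$. So the local 2-norm answers Question 1 for each Hamiltonian individually. A hybrid argument also shows that distinguishing $H$ from $H'$ takes $\Omega(g/\varepsilon)$ queries, whatever their lengths. Exact aliasing starts at the same scale: for $t\ge\pi/(2g)$, the Hamiltonians $\pm\frac{\pi}{2t}\sigma_z$ have local 2-norm at most $g$ and generate the same step up to a phase.

Our main result makes Theorem 1.1 algorithmic. In it, $E_1,\dots,E_m$ is a known list of candidate terms. For structure learning, take all $m=O(n^k)$ Pauli strings of weight between $1$ and $k$.

**Theorem 1.2 (Learning at the critical step size).** *Let $H$ be $k$-local with at most $M$ nonzero coefficients and $\|H\|_{\mathrm{loc}}\le g$, and let $0<t\le c_k/g$. Given $M$, $t$, and access to $e^{-iHt}$, an algorithm outputs $\widehat H$ with the following guarantees.*

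1. (Accuracy) *With probability $1-\delta$, $\|\widehat H-H\|_2\le\varepsilon$.*
2. (Evolution time) *The total evolution time is $O\big(\frac M\varepsilon\log\frac n\delta+t\,mn\log^3\frac n\delta\big)$.*
3. (Overhead) *It uses one ancilla qubit. Its gate count and classical running time are polynomial in $n$ and the number of queries.*

Here the step size depends on neither $n$ nor $\varepsilon$. A slightly shorter step allows logarithmic dependence on $n$. Following [BLMT24], define the *effective sparsity*
$$
s_\varepsilon=\max\Big(1,\ \max_i\sum_{a:\,i\in\mathrm{supp}(E_a)}\min(1,\lambda_a^2/\varepsilon^2)\Big).
$$

**Theorem 1.3 (Learning with logarithmic dependence on system size).** *Let $H$ be $k$-local with known bounds $\|H\|_{\mathrm{loc}}\le g$ and $s_\varepsilon\le s$, where $\varepsilon\le g$. An ancilla-free algorithm outputs $\widehat\lambda$ with the following guarantees, where $\widetilde O$ hides powers of $\log(2g/\varepsilon)$.*

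1. (Accuracy) *With probability $1-\delta$, $|\widehat\lambda_a-\lambda_a|\le\min(\varepsilon,|\lambda_a|)$ for all $a$.*
2. (Step size) *It uses the step $t=\Theta\big(g^{-1}\log^{-(k+3)/2}(2g/\varepsilon)\big)$.*
3. (Evolution time) *The total evolution time is $\widetilde O\big(\frac{\sqrt s}{\varepsilon}\log\frac n\delta\big)$.*
4. (Overhead) *It runs $\widetilde O(s\log\frac n\delta)$ experiments and processes their outcomes in time $\widetilde O(ms\log\frac n\delta)$.*

One may always take $s=g^2/\varepsilon^2$, so a bound on the local 2-norm is the only assumption needed beyond locality.

**Corollary 1.4 (Informal version of Corollary 5.3).** *Consider a $k$-local Hamiltonian on a $d$-dimensional lattice with power-law exponent $d/2<\alpha\le d$. Its coefficients can be learned to error $\varepsilon$ with step size $1/\mathrm{polylog}(1/\varepsilon)$ and total evolution time $\widetilde O(\varepsilon^{-1-d/(2\alpha)}\log n)$.*

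The exponent is below $2$ throughout this range. For $\alpha\le d/2$ the local 2-norm can diverge with $n$, and then Theorem 1.1(b) rules out stability at any fixed step.

**Remark 1.5 (On fermions).** The analogue of Theorem 1.1(a) for fermions is false. For Majorana operators $\gamma_1,\dots,\gamma_{2n}$, the Hamiltonian $H=\frac{i\pi}n\sum_{j\le n<l}\gamma_j\gamma_l$ has local 2-norm $\pi/\sqrt n$. But $H^2=\pi^2I$, so $e^{-iH}=-I$.

### 1.2 Technical overview

Rescale so that $t=1$ and $g$ is a small constant. Let $H_0$ be a hypothesis and let $\Delta=H-H_0$. The difficulty is that $\|\Delta\|_2$ can be of order $\sqrt n$, so $e^{-iH}$ is not a small perturbation of $e^{-iH_0}$.

**Identifiability from conservation of energy.** If $X$ is $k$-local, then $[H,X]$ is $2k$-local, so $\|[H,[H,X]]\|_2=O(g)\|[H,X]\|_2$. Taylor's theorem then gives $U^\dagger XU-X\approx i[H,X]$ with small *relative* error. In particular, a $k$-local operator that commutes with $U$ also commutes with $H$.

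Now suppose $e^{-iH}=e^{-iH_0}$. Then $H_0$ commutes with $U$, hence with $H$, and therefore $e^{-i\Delta}=I$. Applying the same principle to $\Delta$ shows that it commutes with every single-qubit operator, so $\Delta=0$. No expansion beyond second order was needed.

**Making the argument stable.** We turn its two halves into two families of unitaries, called *probes*, which equal $I$ when $H_0=H$. Energy probes test whether $U$ conserves $H_0$. If it nearly does, then $Ue^{iH_0}\approx e^{-i\Delta}$, and Pauli probes test whether this unitary commutes with a given Pauli string.

Each probe has a *signal* $S$, which is a known linear function of $\Delta$. The probe is close to $I-iS$ as long as $S$ is small. We order the probes so that the signal can only grow gradually. The first probe that is noticeably far from $I$ is then still in the linear regime. This resembles classical phase unwrapping [Ito82].

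**From probes to an algorithm.** Probes can be measured with one ancilla and without $U^\dagger$. The first noticeable probe is a noisy linear measurement of $\Delta$, so a gradient step lowers $\|\Delta\|_2^2$ by a constant. After $O(n)$ steps, $\|\Delta\|_2$ is small. From there, repeating $Ue^{iH_0}$ amplifies the residual and gives Heisenberg scaling.

**Logarithmic dependence on system size.** For Theorem 1.3 we use the alternating circuits $(e^{-iHx}e^{iH_0x})^r$ of [BLMT24]. We show that, for small $x$, their local correlations are close to a bounded analytic function of $x$, even when $r$ is large. A finite-difference formula in $x$ then cancels the Trotter error.

### 1.3 Related work

| | Step size | Step for a spin glass | Evolution time | Error |
|---|---|---|---|---|
| Derivative estimation | $\varepsilon/g^2$ | $\varepsilon$ | $g^2/\varepsilon^3$ | $\ell_\infty$ |
| [BLMT24] | $1/\max(s,g_1\sqrt s)$ | $1/n$ | $s/\varepsilon$ | $\ell_\infty$ |
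| [LTW26] | $1/g_1$ | $1/\sqrt n$ | $g_1/\varepsilon^2$ | $\ell_\infty$ |
| [ST26] | $\widetilde\Theta(1/\Lambda)$ | $\widetilde\Theta(1/n)$ | $M/\varepsilon$ | $\ell_2$ |
| **Theorem 1.2** | $1/g$ | $1$ | $M/\varepsilon+mn/g$ | $\ell_2$ |
| **Theorem 1.3** | $\widetilde\Theta(1/g)$ | $1/\mathrm{polylog}(1/\varepsilon)$ | $\sqrt s/\varepsilon$ | $\ell_\infty$ |

*Table 1. Here $g_1$ is the local 1-norm and $\Lambda$ is the operator norm, so $g\le\min(g_1,\Lambda)$. The spin glass has random couplings $\pm n^{-1/2}$, and $\varepsilon\le n^{-1/2}$. Evolution times omit logarithmic factors.*

**Hamiltonian learning with a long step.** For bounded-degree Hamiltonians, a constant step was achieved in [HKT24], Heisenberg scaling in [HTFS23], and both together in [BLMT24]. Lewis, Tang, and Wright [LTW26] removed the sparsity from the step size, at the standard limit. Shin and Tong [ST26] matched the evolution time of [MFPT24] at step $\widetilde\Theta(1/\Lambda)$, which is nearly optimal when only $\Lambda$ is known [ZG26]. Shin, Lee, and Oh [SLO26] study sparse Hamiltonians of bounded operator norm when all durations above a minimum are available.

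Up to logarithmic factors, Theorem 1.3 is at least as good as the first four rows of Table 1 in both step size and evolution time. For $\ell_2$ error, run it with accuracy $\varepsilon/\sqrt M$ and $s=M$. For arbitrary coefficients in $[-1,1]$, it makes $\widetilde O(n^{k-1}/\varepsilon)$ queries. At constant $\varepsilon$, this nearly matches the $\Omega(n^{k-1})$ lower bound that Chen, Li, and Slote [CLS25] prove for sequential experiments.

**Learning from conservation laws.** Conservation of energy was used for learning by Li, Zou, and Hsieh [LZH20]. Cedillo Vayson de Pradenne, Cotler, and Huang [CCH26] compare $[U,X]$ with $[H,X]$ to recover a random Hamiltonian, up to scale, from a random and possibly very long step. These methods need $H$ to be the only conserved quantity in the search space. We allow any Hamiltonian, and use conservation only to remove Trotter error.

**Borrowed tools.** Lemma 3.1 sharpens a commutator bound from [BLMT24, Section 3.1], and related bounds for two-body interactions appear in [YL20]. Hypercontractivity was applied to operators in [MO10] and to certification in [BCE+26]. Bootstrapping on the residual comes from [DOS23, HKOT23, BLMT24]. Extrapolation in time is used in [SMD+24, ST26], and the latter also combines it with coherent amplification and an auxiliary truncated evolution. Our probe circuit is the interferometer used for work statistics [DCH+13, MDP13], read out by classical shadows [HKP20] as in [FEK25]. Lower bounds from rotating the Hamiltonian, as in Theorem 1.1(b), are familiar [DOS23, ZG26].

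### 1.4 Discussion

Our results determine the sampling rate up to a factor depending on $k$. They do not determine the optimal cost of learning at that rate, and we leave three questions open.

1. Is evolution time logarithmic in $n$ achievable at step $\Theta(1/g)$?
2. Can the additive term in Theorem 1.2 be removed in polynomial time? Remark 5.1 removes it inefficiently.
3. What is the best constant $c_k$?

## 2 Background

We assume $k,n\ge2$, and $m\ge n$ after adding dummy terms.

### 2.1 Linear algebra

Let $\tau(X)=2^{-n}\operatorname{tr}X$ and $\langle X,Y\rangle=\tau(X^\dagger Y)$. The Pauli strings form an orthonormal basis for this inner product, and multiplying by a unitary preserves $\|\cdot\|_2$. The *weight* $|P|$ of a string is the size of its support. An operator is *$\ell$-local* if it is a linear combination of strings of weight at most $\ell$. For a uniformly random Pauli string $R$,
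$$
\mathbb E_R\,RXR=\tau(X)I. \tag{1}
$$

**Lemma 2.1.** *For Hermitian $A$ and $D$, the unitary $F=e^{iA}e^{-i(A+D)}$ satisfies:*

- *(a) $\|F-I\|_2\le\|D\|_2$;*
- *(b) $\|F-e^{-iD}\|_2\le\frac12\|[A,D]\|_2$;*
- *(c) $\|F-(I-iD)\|_2\le\frac12\big(\|[A,D]\|_2+\|D^2\|_2\big)$.*

*Proof.* Let $F(u)=e^{iuA}e^{-iu(A+D)}$ and $D(u)=e^{iuA}De^{-iuA}$. Then $F'(u)=-iD(u)F(u)$, which gives (a). The derivative of $e^{iuD}F(u)$ has norm $\|D-D(u)\|_2\le u\|[A,D]\|_2$, which gives (b). Finally, $F''(u)=e^{iuA}([A,D]-D^2)e^{-iu(A+D)}$, so Taylor's theorem gives (c). ∎

We use the following form of hypercontractivity. The degree of a function on a product space is the least $j$ such that it is a sum of functions of $j$ coordinates each.

**Fact 2.2** ([O'D14, Theorem 10.21]). *Let $\Omega$ be a four-point set with the uniform measure. If $f:\Omega^n\to\mathbb R$ has degree at most $j$ and $q>2$, then $\|f\|_q\le(\sqrt{q-1}\cdot4^{1/2-1/q})^j\|f\|_2$.*

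### 2.2 Hamiltonians and local norms

Let $X^{(i)}$ be the sum of the Pauli terms of $X$ whose support contains qubit $i$. Then $\|H\|_{\mathrm{loc}}=\max_i\|H^{(i)}\|_2$ and $\|H\|_2\le\sqrt n\|H\|_{\mathrm{loc}}$. Conjugating by single-qubit unitaries commutes with the maps $X\mapsto X^{(i)}$, and it preserves both locality and the local 2-norm.

We write $\mathcal L_H=i[H,\cdot]$. For real $u$, the map $e^{u\mathcal L_H}X=e^{iuH}Xe^{-iuH}$ is an isometry for $\|\cdot\|_2$.

## 3 Bounds on evolution under a bounded local 2-norm

### 3.1 Bounds on commutators

**Lemma 3.1.** *Let $H$ be $k$-local and $X$ be $\ell$-local, with $\ell\ge1$. Put $\beta_\ell=2\sqrt k\,(12\ell)^{(k+1)/2}$. Then $[H,X]$ is $(k+\ell-1)$-local, and*
$$
\|[H,X]\|_2\le\beta_\ell\|H\|_{\mathrm{loc}}\|X\|_2,\qquad\|X^2\|_2\le2e(12\ell)^{\ell/2}\|X\|_2^2 .
$$

*Proof.* Modulo phases, Pauli strings multiply like the characters $\chi_P$ of $\Omega^n$, where $\Omega=\mathbb Z_2^2$. To $X=\sum_Px_PP$ associate the real function $f_X=\sum_P|x_P|\chi_P$. It has degree at most $\ell$, and $\|f_X\|_2=\|X\|_2$.

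Let $f$ have degree at most $j$ and let $h$ have degree at most $\ell$. Hölder's inequality and Fact 2.2 give
$$
\|fh\|_2\le\|f\|_{2\ell+2}\|h\|_{2+2/\ell}\le(12\ell)^{j/2}\cdot2e\,\|f\|_2\|h\|_2. \tag{2}
$$
Each Pauli coefficient of $X^2$ is bounded in modulus by the corresponding Fourier coefficient of $f_X^2$. So (2) proves the second inequality.

If $P$ and $Q$ anticommute, then on some qubit they are distinct and both non-identity. That qubit lies in the support of $PQ$. Hence the coefficient of $R$ in $[H,X]$ vanishes unless $|R|\le k+\ell-1\le k\ell$, and its modulus is at most
$$
2\sum_{i\in\mathrm{supp}(R)}\mathbb E\big[\chi_Rf_{H^{(i)}}f_{X^{(i)}}\big].
$$
By Cauchy–Schwarz and Parseval,
$$
\|[H,X]\|_2^2\le4k\ell\sum_i\|f_{H^{(i)}}f_{X^{(i)}}\|_2^2 .
$$
Split $f_{H^{(i)}}$ into three orthogonal parts according to the Pauli matrix on qubit $i$. Each part is a $\pm1$-valued character times a function of degree at most $k-1$. By (2),
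$$
\|f_{H^{(i)}}f_{X^{(i)}}\|_2\le2e\sqrt3\,(12\ell)^{(k-1)/2}\|H\|_{\mathrm{loc}}\|X^{(i)}\|_2 .
$$
The first inequality follows from $\sum_i\|X^{(i)}\|_2^2\le\ell\|X\|_2^2$ and $4e\sqrt3<24$. ∎

**Remark 3.2 (No convergent expansion).** The superlinear growth of $\beta_\ell$ is unavoidable in general. Let $H=\sigma_z\otimes G_1G_2G_3$, where each $G_j$ is $N^{-1/2}\sum\sigma_z$ over its own block of $N$ qubits. Then $\|H\|_{\mathrm{loc}}=1$. As $N\to\infty$, the moments of $G_j$ tend to those of a Gaussian, so
$$
\|\mathcal L_H^q(\sigma_x\otimes I)\|_2\ \to\ 2^q((2q-1)!!)^{3/2}\ \ge\ (q!)^{3/2}.
$$
Thus for every $t>0$, the terms of the series $\sum_qt^q\mathcal L_H^q(\sigma_x\otimes I)/q!$ admit no summable bound independent of $n$.

For the rest of the paper, fix
$$
K=6(24k)^k,\qquad\kappa=\frac1{1000K},\qquad c=c_k=\frac{\kappa}{1025}.
$$
Let $A$ be a $k$-local Hamiltonian and $D$ a $2k$-local one. Lemmas 3.1 and 2.1(c) give
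$$
\|[A,D]\|_2\le K\|A\|_{\mathrm{loc}}\|D\|_2, \tag{3}
$$
$$
\|e^{iA}e^{-i(A+D)}-(I-iD)\|_2\le\tfrac K2\big(\|A\|_{\mathrm{loc}}+\|D\|_2\big)\|D\|_2. \tag{4}
$$

### 3.2 Probes

In this subsection, $H$ and $H_0$ are $k$-local with $\|H\|_{\mathrm{loc}},\|H_0\|_{\mathrm{loc}}\le c$. We write
$$
U=e^{-iH},\quad U_0=e^{-iH_0},\quad W=UU_0^\dagger,\quad\Delta=H-H_0,\quad\Gamma=i[H_0,\Delta]=i[H,\Delta].
$$
The operator $\Gamma$ is a $2k$-local Hamiltonian. Lemma 2.1(b), with $A=-H$ and $D=\Delta$, gives
$$
\|W-e^{-i\Delta}\|_2\le\tfrac12\|\Gamma\|_2. \tag{5}
$$

**Definition 3.3 (Probes).** A probe is a unitary $Y$ together with a linear map $\mathcal A$ on $k$-local Hamiltonians. Its *signal* is $S=\mathcal A\Delta$. There are two kinds.

- The *energy probe* at scale $0<\sigma\le2^{10}$ has $Y=e^{i\sigma H_0}Ue^{-i\sigma H_0}U^\dagger$ and $\mathcal AX=i\sigma[H_0,X]$.
- The *Pauli probe* of a string $R$ has $Y=RWRW^\dagger$ and $\mathcal AX=RXR-X$.

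In both cases $\mathcal AX$ is a $2k$-local Hamiltonian and $\|\mathcal AX\|_2\le2\|X\|_2$, using (3) for energy probes. Also, $Y=AUBU^\dagger$ for unitaries $A,B$ that do not depend on $H$ and that satisfy $AU_0BU_0^\dagger=I$.

**Lemma 3.4 (Linearizing a probe).** *An energy probe satisfies*
$$
\|Y-(I-iS)\|_2\le\tfrac K2(\kappa+\|S\|_2)\|S\|_2 .
$$
*A Pauli probe satisfies the same bound with $\|\Gamma\|_2$ added to the right-hand side.*

*Proof.* By Taylor's theorem and (3),
$$
U\Delta U^\dagger=e^{-\mathcal L_H}\Delta=\Delta-\Gamma+E,\qquad\|E\|_2\le\tfrac12\|[H,\Gamma]\|_2\le\tfrac K2c\|\Gamma\|_2 .
$$
Since $U$ commutes with $H$, we get $UH_0U^\dagger=H-U\Delta U^\dagger=H_0+\Gamma-E$. So the energy probe is
$$
Y=e^{i\sigma H_0}e^{-i(\sigma H_0+S-\sigma E)},\qquad S=\sigma\Gamma .
$$
By Lemma 2.1(a), deleting $\sigma E$ changes $Y$ by at most $\frac K2c\|S\|_2$. Now apply (4) with $A=\sigma H_0$ and $D=S$, and use $(\sigma+1)c\le\kappa$.

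By (5), the Pauli probe is within $\|\Gamma\|_2$ of $e^{-iR\Delta R}e^{i\Delta}$. Apply (4) with $A=-R\Delta R$ and $D=S$, and use $\|A\|_{\mathrm{loc}}\le2c\le\kappa$. ∎

**Definition 3.5 (Scan).** For a Pauli string $R$, let $R_{\le j}$ agree with $R$ on the first $j$ qubits and be the identity elsewhere. The *scan* of a list of Pauli strings is the following sequence of probes.

1. First come the energy probes at the scales $\sigma=2^j$, for $j=-\lceil\log_2n\rceil,\dots,10$.
2. Then, for each $R$ in the list, come the Pauli probes of $R_{\le1},\dots,R_{\le n}=R$.

Each probe is assigned a *reading*, which may be any number within $\kappa/10$ of $\|Y-I\|_2$. A probe *fires* if its reading exceeds $\kappa$.

**Lemma 3.6 (The first probe to fire is linear).** *Every probe that comes before any probe has fired satisfies $\|S\|_2\le1.2\kappa$. The first probe to fire, if there is one, satisfies*
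$$
\|S\|_2\ge0.8\kappa\qquad\text{and}\qquad\|Y-(I-iS)\|_2\le0.01\kappa .
$$

*Proof.* We use induction along the scan. Consider a probe such that no earlier probe fired, so that all earlier signals have norm at most $1.2\kappa$. We claim that $\|S\|_2\le3\kappa$. There are three cases.

- For the first energy probe, (3) gives $\|S\|_2\le n^{-1}Kc\cdot2c\sqrt n\le\kappa$.
- For a later energy probe, the signal is twice the preceding one.
- For the Pauli probe of $R_{\le j}$, the signal differs from that of $R_{\le j-1}$ by at most $2\|\Delta^{(j)}\|_2\le4c$. For $j=1$ the latter signal is zero.

If the probe is a Pauli probe, then the last energy probe did not fire, so $\|\Gamma\|_2\le1.2\kappa/1024$. In every case, Lemma 3.4 gives
$$
\|Y-(I-iS)\|_2\le6K\kappa^2+1.2\kappa/1024\le0.01\kappa .
$$
Hence the reading is within $0.11\kappa$ of $\|S\|_2$. If the probe fires, then $\|S\|_2\ge0.8\kappa$. If it does not, then $\|S\|_2\le1.2\kappa$ and the induction continues. ∎

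### 3.3 Proof of Theorem 1.1

*Proof of (a).* Replace $H$ by $tH$ and put $H_0=tH'$, so that Section 3.2 applies. The upper bound is Lemma 2.1(a). Since $c\le\kappa/2$, it suffices to prove
$$
\mathrm{dist}(U,U_0)\ge\min\big(\kappa/2,\ 0.99\|\Delta\|_2\big). \tag{6}
$$
Suppose $\mathrm{dist}(U,U_0)<\kappa/2$. Each probe $AUBU^\dagger$ becomes $I$ when $U$ is replaced by $e^{i\theta}U_0$. So every probe has $\|Y-I\|_2<\kappa$.

Scan the list of all Pauli strings, using exact readings. No probe fires, so Lemma 3.6 gives $\|R\Delta R-\Delta\|_2\le1.2\kappa$ for every $R$. Averaging over $R$ with (1) gives $\|\Delta\|_2\le1.2\kappa$. Then (4) gives
$$
\|U_0^\dagger U-(I-i\Delta)\|_2\le\tfrac K2(c+1.2\kappa)\|\Delta\|_2\le0.01\|\Delta\|_2 .
$$
So the traceless part of $U_0^\dagger U$ has norm at least $0.99\|\Delta\|_2$. That norm is a lower bound on $\|U_0^\dagger U-e^{i\theta}I\|_2$ for every $\theta$, which proves (6). ∎

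*Proof of (b).* Choose $i$ with $\|H^{(i)}\|_2=g$. Each term of $H^{(i)}$ anticommutes with two of the three Pauli matrices on qubit $i$. So for one of these matrices $P$, the part $H_-$ of $H$ that anticommutes with $P$ has $\|H_-\|_2\ge\sqrt{2/3}\,g\ge0.8g$.

Let $H'=e^{i\theta P}He^{-i\theta P}$. It is $k$-local with local 2-norm $g$, and
$$
\|H'-H\|_2=\|(e^{2i\theta P}-I)H_-\|_2=2|\sin\theta|\,\|H_-\|_2 .
$$
Choose $\theta$ so that this equals $\varepsilon$. Then for all $t$,
$$
\|e^{-iH't}-e^{-iHt}\|=\|[e^{i\theta P},e^{-iHt}]\|\le2|\sin\theta|\le1.25\,\varepsilon/g. \qquad∎
$$

### 3.4 Extrapolating Trotter formulas

This subsection is needed only for Theorem 1.3. Lagrange interpolation at the nodes $-pt,\dots,pt$ shows that every polynomial $h$ of degree at most $2p$ satisfies
$$
th'(0)=\sum_{j=1}^pw_j\big(h(jt)-h(-jt)\big),\qquad w_j=\frac{(-1)^{j-1}}j\cdot\frac{(p!)^2}{(p-j)!\,(p+j)!}. \tag{7}
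$$
Note that $|w_j|\le1$.

**Lemma 3.7.** *Let $p,r\ge1$ be integers. Let $H,H_0$ be $k$-local with $\|H\|_{\mathrm{loc}},\|H_0\|_{\mathrm{loc}}\le g$, and suppose $\Delta=H-H_0$ has $\|\Delta\|_{\mathrm{loc}}\le g/r$. For Pauli strings $P,Q$ with $|P|=1$, define*
$$
f(x)=\big\langle Q,(e^{-x\mathcal L_{H_0}}e^{x\mathcal L_H})^rP\big\rangle .
$$
*If $0<t\le1/(2p\beta_{kp}g)$, then*
$$
\Big|\sum_{j=1}^pw_j\big(f(jt)-f(-jt)\big)-rt\langle Q,\mathcal L_\Delta P\rangle\Big|\le1000\,pr\,2^{-p}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $kp$-local operators, and let $\rho=1/(\beta_{kp}g)$. Put $\mathcal M=\Pi\mathcal L_H\Pi$ and $\mathcal M_0=\Pi\mathcal L_{H_0}\Pi$. By Lemma 3.1, the maps $\mathcal L_H\Pi$ and $\mathcal L_{H_0}\Pi$ have norm at most $1/\rho$, and $\|\mathcal M-\mathcal M_0\|\le1/(r\rho)$.

*The truncated evolution is bounded on a disk.* For complex $|z|\le\rho$, let $\mathcal W_z=e^{-z\mathcal M_0}e^{z\mathcal M}$. Then
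$$
\|\mathcal W_z-1\|=\Big\|z\int_0^1e^{-uz\mathcal M_0}(\mathcal M-\mathcal M_0)e^{uz\mathcal M}\,du\Big\|\le\frac1r\int_0^1e^{2u}\,du\le\frac4r .
$$
So $\|\mathcal W_z^j\|\le e^4$ for $j\le r$. The entire function $\tilde f(z)=\langle Q,\mathcal W_z^rP\rangle$ is therefore bounded by $e^4$ on the disk, and $\tilde f'(0)=r\langle Q,\mathcal L_\Delta P\rangle$. Let $h$ be its Taylor polynomial of degree $p$. Cauchy's estimates give
$$
|\tilde f(x)-h(x)|\le e^42^{-p}\qquad\text{for }|x|\le\rho/2 .
$$

*The truncation is accurate for real times.* Fix $0\le j<r$ and $u\in[0,1]$. Let $X(z)$ be either $e^{uz\mathcal M}\mathcal W_z^jP$ or $e^{-uz\mathcal M_0}e^{z\mathcal M}\mathcal W_z^jP$. Then $X(z)$ is $kp$-local, and $\|X(z)\|_2\le e^6$ on the disk.

The coefficient of $z^q$ in $X(z)$ is $(1+(k-1)q)$-local. Hence, for $\mathcal L\in\{\mathcal L_H,\mathcal L_{H_0}\}$, the function $(1-\Pi)\mathcal LX(z)$ vanishes to order at least $p$ at $z=0$. The Schwarz lemma gives
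$$
\|(1-\Pi)\mathcal LX(z)\|_2\le e^6\rho^{-1}(|z|/\rho)^p .
$$
Now let $x$ be real with $|x|\le\rho/2$. Replace the $2r$ exponentials in $f(x)$ by their truncations, one at a time from the right. The untruncated exponentials are isometries. So by Duhamel's formula, each replacement costs at most $|x|\sup_u\|(1-\Pi)\mathcal LX(x)\|_2$. In total,
$$
|f(x)-\tilde f(x)|\le2re^6(|x|/\rho)^{p+1}\le re^62^{-p}.
$$

Combining the two bounds, $|f-h|\le500\,r\,2^{-p}$ at each of the $2p$ points $\pm jt$. Applying (7) to $h$ completes the proof. ∎

## 4 Estimating probes and Pauli correlations

Our algorithms access the unknown evolution only through the two subroutines in this section.

**Lemma 4.1 (Measuring a probe).** *Let $Y=AVBV^\dagger$, where $A,B$ are known unitaries and $V$ is an unknown unitary. With one ancilla and one application of $V$, we can sample either of the following.*

- *(a) A $\pm1$-valued random variable with mean $\operatorname{Re}\tau(Y)$.*
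- *(b) A record that determines a number $\xi_Q$ for every Pauli string $Q$, such that $|\xi_Q|\le3^{|Q|}$, $\mathbb E\,\xi_Q=\operatorname{Im}\tau(QY)$, and $\mathbb E\,\xi_Q\xi_{Q'}=3^{|Q|}\mathbf 1[Q=Q']$.*

*Proof.* Prepare the ancilla in $|+\rangle$ and the system in a uniformly random basis state. Apply controlled-$B$, then $V$, then controlled-$A$. The two branches undergo $V$ and $AVB$, so the resulting state is
$$
2^{-n-1}\big(I\otimes I+|1\rangle\langle0|\otimes Y+|0\rangle\langle1|\otimes Y^\dagger\big).
$$
In this state, $\sigma_x\otimes I$ has mean $\operatorname{Re}\tau(Y)$, which proves (a). Likewise, $\sigma_y\otimes Q$ has mean $\operatorname{Im}\tau(QY)$.

For (b), measure $\sigma_y$ on the ancilla, with outcome $b$. Measure each system qubit $i$ in a uniformly random Pauli basis, with outcome $v_i$. If the bases agree with $Q$ on its support, set $\xi_Q=3^{|Q|}b\prod_{i\in\mathrm{supp}(Q)}v_i$. Otherwise set $\xi_Q=0$. The bases agree with probability $3^{-|Q|}$, which gives the mean and $\mathbb E\,\xi_Q^2$.

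The reduced state of the system is maximally mixed, so $v$ is uniform given the bases. Hence $\mathbb E\,\xi_Q\xi_{Q'}=0$ when the supports differ. When the supports coincide and $Q\ne Q'$, at least one factor is always zero. ∎

**Lemma 4.2** ([BLMT24, Section 4.1], after [HKT24]). *Let $Z$ be an unknown unitary. With probability $1-\delta$, we can estimate $\tau(PZQZ^\dagger)$ to error $\gamma$ for all strings $P,Q$ of weight at most $k$, using $N=O(\gamma^{-2}\log(n/\delta))$ experiments. Each experiment prepares a product state, applies $Z$ once, and measures each qubit in a Pauli basis. Each estimate takes time $O(N)$ to compute.*

## 5 Algorithms

### 5.1 Learning at the critical step size

Rescale so that $U=e^{-iH}$ and $\|H\|_{\mathrm{loc}}\le c$. The target error becomes $t\varepsilon$. Let $\mathcal V$ be the real span of the $E_a$, and let $\mathcal B=\{X\in\mathcal V:\|X\|_{\mathrm{loc}}\le c\}$. This set is convex and contains $H$.

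> **Algorithm 1.**
>
> **Stage 1 (Descent).** Set $H_0=0$. Repeat the following at most $n\lceil\log_2(8/\delta)\rceil$ times.
>
> 1. Draw $L=\Theta(\log(n/\delta))$ uniformly random Pauli strings. Obtain readings for their scan using Lemma 4.1(a).
> 2. If no probe fires, go to Stage 2. Otherwise, let $(Y,\mathcal A)$ be the first probe to fire.
> 3. Take $N=\lceil5\cdot9^km/\kappa^2\rceil$ fresh samples from Lemma 4.1(b) for $Y$. Let $\widehat G_a$ be the sample mean of $-\sum_Q\langle Q,\mathcal AE_a\rangle\xi_Q$, and let $\widehat G=\sum_a\widehat G_aE_a$.
> 4. Replace $H_0$ by the Euclidean projection of $H_0+\widehat G/4$ onto $\mathcal B$.
>
> **Stage 2 (Amplification).** Let $J=\max(0,\lceil\log_2(2\kappa/(t\varepsilon))\rceil)$. For $j=0,\dots,J-1$:
>
> 1. Set $r=2^j$, $V=(Ue^{iH_0})^r$, and $\delta_j=\delta/(4(J-j)^2)$.
> 2. Take $\Theta(M\log(m/\delta_j))$ samples from Lemma 4.1(b) for $Y=RVRV^\dagger$, with a fresh uniformly random Pauli string $R$ each time. Let $\bar\xi_a$ be the sample mean of $\xi_{E_a}$.
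> 3. Form $\widetilde H=H_0+\frac1r\sum_a\bar\xi_aE_a$. Replace $H_0$ by the $M$ terms of $\widetilde H$ of largest magnitude.
>
> Output $H_0$.

*Proof of Theorem 1.2.* We have $\|Y-I\|_2^2=2-2\operatorname{Re}\tau(Y)$. So an estimate of $\operatorname{Re}\tau(Y)$ to within $\kappa^2/200$ gives a valid reading. With $O(\log(n/\delta))$ samples per probe, all readings are valid except with probability $\delta/8$. We analyze the process in which every invalid reading is replaced by the exact value. It agrees with the real process outside this failure event.

*Each descent step makes progress.* Condition on the history up to a scan in which some probe fires. Let $S'=\frac i2(Y-Y^\dagger)$. By Lemma 3.6,
$$
\|S\|_2\ge0.8\kappa,\qquad\|S'-S\|_2\le0.01\kappa .
$$
By Lemma 4.1(b), $\mathbb E\,\widehat G_a=\langle\mathcal AE_a,S'\rangle$. That is, $\mathbb E\,\widehat G=\mathcal A^*S'$, where $\mathcal A^*$ is the adjoint of $\mathcal A$ restricted to $\mathcal V$. Each $\mathcal AE_a$ is $2k$-local with norm at most $2$, so $\operatorname{Var}\widehat G_a\le4\cdot9^k/N$. Using $\mathcal A\Delta=S$ and $\|\mathcal A^*\|\le2$,
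$$
\begin{aligned}
\mathbb E\|\Delta-\widehat G/4\|_2^2
&\le\|\Delta\|_2^2-\tfrac12\langle S,S'\rangle+\tfrac14\|S'\|_2^2+\frac{9^km}{4N}\\
&=\|\Delta\|_2^2-\tfrac14\|S\|_2^2+\tfrac14\|S-S'\|_2^2+\frac{9^km}{4N}\\
&\le\|\Delta\|_2^2-0.109\,\kappa^2 .
\end{aligned}
$$
Projecting onto $\mathcal B$ cannot increase the distance to $H$. So a round in which a probe fires lowers $\|\Delta\|_2^2$ by at least $\kappa^2/10$ in expectation.

*Stage 1 stops near $H$.* We always have $0\le\|\Delta\|_2^2\le4c^2n$. From any state, the expected number of further rounds in which a probe fires is therefore at most $40c^2n/\kappa^2\le n/2$. By Markov's inequality, each block of $n$ rounds exits to Stage 2 with conditional probability at least $1/2$. So the rounds run out with probability at most $\delta/8$.

For $\Delta\ne0$ and uniformly random $R$, the ratio $\|R\Delta R-\Delta\|_2^2/\|\Delta\|_2^2$ lies in $[0,4]$ and has mean $2$. It is therefore at least $1$ with probability at least $1/3$. By the choice of $L$, except with probability $\delta/8$, every round draws a string with $\|R\Delta R-\Delta\|_2\ge\|\Delta\|_2$. When no probe fires, Lemma 3.6 then gives $\|\Delta\|_2\le1.2\kappa$.

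*Stage 2 halves the error in each round.* We show by induction that round $j$ starts with $\|\Delta\|_2\le\eta:=2\kappa/r$. Inequality (5) needs no bound on $H_0$, and (3) gives $\|\Gamma\|_2=\|[H,\Delta]\|_2\le Kc\eta$. Telescoping (5) over $r$ factors, and then using (4) with $A=0$,
$$
\|V-(I-ir\Delta)\|_2\le\tfrac K2c\,r\eta+\tfrac K2(r\eta)^2\le0.003\kappa .
$$
In particular, $|\tau(V)-1|\le0.003\kappa$. By (1), $\mathbb E_R\,Y=\tau(V)V^\dagger$, and this is within $0.006\kappa$ of $I+ir\Delta$. Hence
$$
\|\mathbb E\,\widetilde H-H\|_2\le0.006\kappa/r=0.003\eta .
$$
By Hoeffding's inequality, with probability $1-\delta_j$, every $\bar\xi_a$ is within $\kappa/(5\sqrt M)$ of its mean. Then every coefficient of $\widetilde H$ is within $\eta/(10\sqrt M)$ of its mean.

Let $T$ be the set of terms that appear in $H$ or in the new estimate, so $|T|\le2M$. Let $\widetilde H_T$ be the restriction of $\widetilde H$ to $T$. The new estimate is a best $M$-term approximation of $\widetilde H_T$, and $H$ has at most $M$ terms. So the new error is at most
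$$
2\|\widetilde H_T-H\|_2\le2\big(\sqrt2/10+0.003\big)\eta\le\eta/2 .
$$
The final error is at most $2\kappa\cdot2^{-J}\le t\varepsilon$. The total failure probability is at most $3\delta/8+\sum_j\delta_j\le\delta$.

*Resources.* A round of Stage 1 makes $O(n\log^2(n/\delta)+m)$ queries, so the stage makes $O(mn\log^3(n/\delta))$. The number of queries in Stage 2 is
$$
\sum_{j<J}O\big(2^jM\log(m/\delta_j)\big)=O\Big(\frac M{t\varepsilon}\log\frac n\delta\Big).
$$
Multiplying by $t$ gives the stated evolution time.

The known gates are single-qubit gates, controlled Paulis, and possibly controlled evolutions under $H_0$ for time $O(1)$. Standard Hamiltonian simulation implements them to negligible error with polynomially many gates. The projection is a convex program with $n$ quadratic constraints, so it can be approximated in polynomial time. Any feasible point within $\kappa/(1000\sqrt n)$ of the exact projection suffices, since this changes $\|\Delta\|_2^2$ by less than $0.009\kappa^2$. ∎

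**Remark 5.1 (Removing the additive term).** With $n$ ancillas and unbounded computation, $O(M\log(n/\delta))$ queries can replace Stage 1. The $M$-term elements of $\mathcal B$ have a $(\kappa/100)$-net of size $e^{O(M\log n)}$. Global Clifford shadows [HKP20] of the Choi state of $U$ estimate $|\tau(U_0^\dagger U)|^2$ for every net point to any fixed accuracy with this many queries. The best net point then has $\mathrm{dist}(U,U_0)\le\kappa/10$, and (6) gives $\|\Delta\|_2\le\kappa$. The total evolution time becomes $O(M\log(n/\delta)/\varepsilon)$ whenever $t\varepsilon\le1$.

### 5.2 Learning with logarithmic dependence on system size

Let $p$ be the least positive integer with $2^p\ge8000\,p^2\beta_{kp}\,g/\varepsilon$, and set $t=1/(2p\beta_{kp}g)$. Then $p=\Theta(\log(2g/\varepsilon))$, so $t$ is as stated in Theorem 1.3.

For each $a$, fix a single-qubit Pauli $P_a$ that anticommutes with $E_a$, and let $Q_a=iE_aP_a$. This is a Pauli string of weight at most $k$, up to sign. If $\Delta_a$ is the coefficient of $E_a$ in $\Delta$, then $\langle Q_a,\mathcal L_\Delta P_a\rangle=2\Delta_a$.

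> **Algorithm 2.** Set $\widehat\lambda=0$ and $\eta=g$. While $\eta>\varepsilon$:
>
> 1. Set $H_0=\sum_a\widehat\lambda_aE_a$ and $r=\max(1,\lfloor g/(\eta\sqrt s)\rfloor)$. Let $f_a$ be the function of Lemma 3.7 for $P_a$ and $Q_a$.
> 2. For all $a$ and $1\le j\le p$, obtain estimates $\hat f_a(\pm jt)$ of $f_a(\pm jt)$ with error at most $rt\eta/(8p)$.
> 3. Set $\tilde\lambda_a=\widehat\lambda_a+\frac1{2rt}\sum_{j=1}^pw_j\big(\hat f_a(jt)-\hat f_a(-jt)\big)$.
> 4. Set $\widehat\lambda_a=\mathrm{sign}(\tilde\lambda_a)\max(0,|\tilde\lambda_a|-\eta/4)$, and halve $\eta$.
>
> Output $\widehat\lambda$.

*Proof of Theorem 1.3.* Step 2 needs only forward evolution. For $x=jt>0$, let $Z=(e^{-iHx}e^{iH_0x})^r$ and $Z'=(e^{iH_0x}e^{-iHx})^r$. Then
$$
f_a(x)=\tau(P_aZQ_aZ^\dagger),\qquad f_a(-x)=\tau(Q_aZ'P_aZ'^\dagger),
$$
and Lemma 4.2 estimates both. There are $O(p)$ rounds, each with $2p$ unitaries. We divide the failure probability $\delta$ equally among these calls and assume that all of them succeed.

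We maintain the invariant that $\widehat\lambda_a$ lies between $0$ and $\lambda_a$, and that $|\widehat\lambda_a-\lambda_a|\le\eta$. It holds at the start because $|\lambda_a|\le g$.

The invariant implies $\|H_0\|_{\mathrm{loc}}\le g$ and $|\Delta_a|\le\min(\eta,|\lambda_a|)$. Since $\eta>\varepsilon$,
$$
\|\Delta\|_{\mathrm{loc}}\le\min(g,\eta\sqrt s)\le g/r .
$$
So Lemma 3.7 applies. By the choice of $p$,
$$
|\tilde\lambda_a-\lambda_a|\le\frac1{2rt}\Big(2p\cdot\frac{rt\eta}{8p}+1000\,pr\,2^{-p}\Big)=\frac\eta8+1000\,p^2\beta_{kp}\,g\,2^{-p}\le\frac\eta4 .
$$
Shrinking $\tilde\lambda_a$ toward zero by $\eta/4$ gives a number between $0$ and $\lambda_a$ that is within $\eta/2$ of $\lambda_a$. This restores the invariant and proves the accuracy guarantee.

For the resources, note that $r\ge g/(2\eta\sqrt s)$ and $1/(gt)=\mathrm{poly}(p)$. The number of experiments in a round is
$$
O\Big(\frac{p^3}{(rt\eta)^2}\log\frac{np}\delta\Big)=\widetilde O\Big(s\log\frac n\delta\Big).
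$$
Each experiment evolves under $H$ for time at most $rpt$. So the evolution time of the round is
$$
O\Big(\frac{p^4}{rt\eta^2}\log\frac{np}\delta\Big)=\widetilde O\Big(\frac{\sqrt s}\eta\log\frac n\delta\Big).
$$
Summing the geometric series over $\eta>\varepsilon$ gives the total evolution time. Processing the outcomes costs $O(m)$ per experiment. ∎

### 5.3 Application to strongly long-range interactions

**Definition 5.2 (Power-law decay).** Place the qubits at distinct points of $\mathbb Z^d$, and let $|i-j|$ denote their distance. We say that $H$ has *$\alpha$-power-law decay* if its single-qubit coefficients have magnitude at most $1$ and, for all $i\ne j$,
$$
\sum_{a:\ \{i,j\}\subseteq\mathrm{supp}(E_a)}|\lambda_a|\le|i-j|^{-\alpha}.
$$

Unlike the definition in [BLMT24], this imposes no bound on the local 1-norm.

**Corollary 5.3.** *Fix $k$, $d$, and $d/2<\alpha\le d$. Let $H$ be $k$-local with $\alpha$-power-law decay, and let $\varepsilon\le1/2$. With probability $1-\delta$, all its coefficients can be learned to error $\varepsilon$ with step size $\Theta(\log^{-(k+3)/2}(1/\varepsilon))$ and total evolution time*
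$$
\widetilde O\big(\varepsilon^{-1-d/(2\alpha)}\log(n/\delta)\big).
$$
*The positions of the qubits need not be known.*

*Proof.* Since $2\alpha>d$,
$$
\|H\|_{\mathrm{loc}}^2\le3+\max_i\sum_{j\ne i}|i-j|^{-2\alpha}=O(1).
$$
Fix a qubit $i$, and put $u_j=|i-j|^{-\alpha}/\varepsilon$. We have $\min(1,x^2)\le\min(|x|,x^2)$ for all $x$. So the terms containing both $i$ and $j$ contribute at most $\min(u_j,u_j^2)$ to the effective sparsity at $i$. Splitting the sum at distance $D=\varepsilon^{-1/\alpha}$,
$$
s_\varepsilon\le3+O\Big(\frac1\varepsilon\sum_{1\le l\le D}l^{d-1-\alpha}+\frac1{\varepsilon^2}\sum_{l>D}l^{d-1-2\alpha}\Big)=O\big(\varepsilon^{-d/\alpha}\log(1/\varepsilon)\big).
$$
The claim now follows from Theorem 1.3. ∎
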